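# The value of perfect foresight in sequential switching decisions driven by a one-dimensional ergodic diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a project with $n$ operating modes. Its running costs are non-negative integrable functions of an uncontrolled, positive recurrent, one-dimensional diffusion, and its switching costs form a metric. We compare the smallest long-term average cost of an adapted strategy with the one achievable under perfect foresight. We prove that their ratio is at most $C(1+\log\Delta)^4$, where $C$ is universal and $\Delta$ is the largest switching cost divided by the smallest one. In particular, with a single fixed switching cost, foresight is worth at most a constant factor, however many modes there are. We show that the exponent 4 cannot be lowered. We also prove that the worst ratio over projects with at most $n$ modes is of exact order $\log^2 n$, for every such diffusion. In this sense, a known Ornstein-Uhlenbeck indicator can be as costly as an adversary.

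## 1 Introduction

We consider an investment project that can be run in any one of $n$ modes. Each mode generates costs at a rate that depends on an economic indicator, which we model by an uncontrolled, positive recurrent, one-dimensional Itô diffusion. A change from mode $i$ to mode $j$ is instantaneous and costs $K_{ij}$. Models of this kind go back to Brennan and Schwartz [BS85] and Dixit [D89]. For later developments, see Menaldi, Perthame and Robin [MPR90], Carmona and Ludkovski [CL08], Djehiche, Hamadène and Popier [DHP09], and Bayraktar and Egami [BE10].

Our starting point is the work of Bronstein and Zervos [BZ06]. For two modes with a monotone payoff difference, they computed the optimal long-term average performance from the indicator's scale function and speed measure. They also showed that it is optimal in a *pathwise* sense: almost surely, no adapted strategy improves on it. A manager who knew the path in advance could still do better. The gap between the two separates the cost of uncertainty from the cost of switching itself, a distinction that is central to real option theory. It also measures the error of valuing a project by optimising along each simulated path, which is the basic information relaxation (see Brown, Smith and Sun [BSS10]). In optimal stopping, bounds on such a gap are called *prophet inequalities* (see Krengel and Sucheston [KS77]).

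Suppose that the running costs are non-negative and integrable and that $K$ is a metric. Let $\lambda^*$ and $\lambda^{\mathrm F}$ be the optimal long-term average costs without and with foresight, and let $\Delta$ be the largest switching cost divided by the smallest one. We prove that

$$\lambda^{\mathrm F}\le\lambda^*\le C\min\big\{(1+\log\Delta)^4,\ \log^2n\big\}\,\lambda^{\mathrm F},\tag{1}$$

where $C$ is universal. For *every* diffusion in our class, we then construct projects showing that $\log^2n$ is the right order and that the exponent 4 cannot be replaced by a smaller number. Along the way, we obtain a formula for $\lambda^*$ that holds for any number of modes, with no monotonicity assumption.

The closest earlier results concern *metrical task systems*, in which an adversary chooses the running costs. Borodin, Linial and Saks [BLS92] showed that a ratio of order $\log n$ occurs already for $\Delta=1$ and independent, identically distributed costs. The first bound in (1) therefore fails for general Markov environments. Bubeck, Cohen, Lee and Lee [BCLL21] obtained the ratio $O(\log^2n)$ against any cost sequence, and the second bound in (1) is a short consequence of their theorem. Bubeck, Coester and Rabani [BCR23] proved a matching lower bound by means of a recursively designed random cost sequence, thereby refuting the randomised $k$-server conjecture. We strengthen their lower bound for task systems: it persists when the costs are fixed functions of one prescribed scalar diffusion.

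Stochastic inputs have also been studied recently. Coester and Tudose [CT26] learn near-optimal adapted policies for Markov task systems, and Christou [C26] shows that independent, identically distributed requests lower the $k$-server ratio from order $\log^2k$ to order $\log k$. We know of no earlier bound for diffusion models that is independent of $n$, and of no earlier lower bound of order $\log^2n$ for them.

Both of our proofs represent modes by convex functions in natural scale, in the spirit of Dayanik and Karatzas [DK03]. Foresight then amounts to exploiting the fluctuations of Brownian local time. The upper bound limits this gain scale by scale, using a counting argument of the kind employed for greedy lattice animals [CGGK93]. The lower bound combines Riesz products with Knight's nested random walks [K62]. It takes from [BCR23] the idea of collecting a square-root gain at each of about $\log n$ levels while all levels share one switching budget, but it uses none of the results of that paper.

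Section 2 sets out the model. Section 3 gives the formula for $\lambda^*$. We prove (1) in Section 4 and its sharpness in Section 5. The proofs for Section 3 are in the Appendix.

## 2 Problem formulation

The economic indicator is a weak solution to

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t.\tag{2}$$

Its scale function and speed measure are given by

$$p(0)=0,\qquad p'(x)=\exp\Big(-2\int_0^x\frac{b(s)}{\sigma^2(s)}\,ds\Big),\qquad m(dx)=\frac{2\,dx}{\sigma^2(x)p'(x)}.$$

**Assumption 1** The functions $b,\sigma:\mathbb R\to\mathbb R$ are measurable, $\sigma^2>0$, and $(1+|b|)/\sigma^2$ is locally integrable. Moreover, $p(\pm\infty)=\pm\infty$ and $m(\mathbb R)<\infty$.

The initial value $X_0$ is either a given point or has the stationary law $m/m(\mathbb R)$. A *project* consists of modes $1,\dots,n$, where $n\ge2$, running costs $f_i$ and switching costs $K_{ij}$.

**Assumption 2** Each $f_i:\mathbb R\to[0,\infty[$ is $m$-integrable, and $K$ is a metric on the set of modes.

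We write $\bar K=\max_{i,j}K_{ij}$ and $\Delta=\bar K/\min_{i\ne j}K_{ij}$.

**Definition 1** A *schedule* is a left-continuous function $Z$ of time, with values in the set of modes and with finitely many jumps on bounded intervals. A *strategy* is a weak solution to (2) together with a schedule that is adapted to its filtration.

The filtration may carry additional randomness. The cost of a schedule and the smallest cost under perfect foresight are

$$\mathcal C_T(Z)=\int_0^Tf_{Z_t}(X_t)\,dt+\sum_{t\in[0,T[}K_{Z_tZ_{t+}}\qquad\text{and}\qquad\Phi_T=\inf_Z\mathcal C_T(Z).$$

The infimum is taken path by path, over all schedules and initial modes. We shall see that the optimal long-term average cost of a strategy is a constant $\lambda^*$, pathwise as well as in expectation, and that $\Phi_T/T$ converges to a constant $\lambda^{\mathrm F}\le\lambda^*$.

A model with integrable running payoffs $h_i$ corresponds to $f_i=\max_jh_j-h_i$. Then $\lambda^*$ and $\lambda^{\mathrm F}$ are the losses relative to costless switching. Adding terms of the form $k_j-k_i$ to $K_{ij}$ changes no long-term average. Our setting therefore includes every two-mode model with a positive round-trip cost.

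## 3 Problem simplifications and an example

The process $Y=p(X)$ is a time-changed Brownian motion. Let $L$ be its local time, and let $\mu_i$ be the image under $p$ of the measure $f_i\,dm$. Each $\mu_i$ is finite and absolutely continuous, and

$$\int_s^tf_i(X_u)\,du=\frac12\int(L_t^y-L_s^y)\,\mu_i(dy).\tag{3}$$

We call convex functions $u_1,\dots,u_n$ on $\mathbb R$ a *feasible family of mass $a$* if their second derivatives, viewed as measures, satisfy

$$u_i''\le\mu_i,\qquad u_i''(\mathbb R)=a,\qquad\text{and}\qquad\|u_i-u_j\|_\infty\le K_{ij},\quad\text{for all }i,j.$$

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. There is a feasible family of largest mass $a^*$. Define $\lambda^*=a^*/m(\mathbb R)$. Every strategy satisfies*

$$\liminf_{T\to\infty}\frac{\mathcal C_T(Z)}T\ge\lambda^*\ \text{ a.s.}\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal C_T(Z)}T\ge\lambda^*.$$

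*For each $\varepsilon>0$, there is a strategy for which $\mathcal C_T(Z)/T$ converges, a.s. and in $L^1$, to a constant not exceeding $\lambda^*+\varepsilon$.*

**Lemma 2** *Under Assumptions 1 and 2, $\Phi_T/T$ converges a.s. and in $L^1$ to a constant $\lambda^{\mathrm F}$ that does not depend on $X_0$.*

**Example 1** In the notation of [BZ06], take $f_0=h^+$, $f_1=h^-$ and $K_{01}=K/2$. Suppose that sequential switching is optimal, with thresholds $\alpha<\beta$, and let $\gamma$ be the point where $h$ changes sign. Let $u_i''$ be the restriction of $\mu_i$ to $[p(\alpha),p(\beta)]$. Their equation $F(\alpha,\beta)=0$ says that the two masses agree. Their equation $G(\alpha,\beta)=K$ says that $u_1-u_0$ can be chosen with range $[-K/2,K/2]$. This family is feasible, and its mass $\int_\gamma^\beta h\,dm$, divided by $m(\mathbb R)$, is the optimal loss given by their Theorem 7(iii).

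## 4 The prophet inequalities

In this section, $C$ denotes universal constants. We begin with a bound for weights that may be chosen with hindsight.

**Lemma 3** *Consider a finite rooted tree in which each vertex has at most 8 children. Let independent variables $\xi_v\ge0$ with $\mathbb Ee^{\xi_v}\le2$ be attached to its leaves. There is a variable $\zeta\ge0$ with $\mathbb Ee^\zeta\le2$ such that*

$$\sum_{v\text{ leaf}}w(v)\xi_v\le7\sum_vw(v)+w(\text{root})\,\zeta,$$

*simultaneously for all $[0,1]$-valued functions $w$ that do not increase from parent to child.*

**Proof.** Consider the empty set and all subtrees $\mathcal T$ that contain the root. At most $2^{8l}$ of them have $l$ vertices. Let $\zeta$ be the maximum over them of $\sum_{v\in\mathcal T}\xi_v-7|\mathcal T|$, where $\xi_v=0$ if $v$ is not a leaf of the whole tree. Then $\mathbb Ee^\zeta\le\sum_{l\ge0}(2^9e^{-7})^l\le2$. Take $\mathcal T=\{w>s\}$ and integrate over $s\in[0,w(\text{root})]$. □

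Lemmas 4–6 concern the following setting. Let $B$ be a standard Brownian motion on $[0,1]$, with local time $\ell$. Let $\mathcal U$ be a finite family of convex functions with slopes in $[-\frac12,\frac12]$ and bounded differences. Let $(u_t)$ be a measurable, *not necessarily adapted*, schedule with values in $\mathcal U$. It has $N$ jumps, where $\mathbb EN<\infty$. The measures $\nu_t=u_t''$ have mass at most 1.

For a time interval $J$, let $V(J)$ be the sum of the sup norms of the jumps of $u$ in the interior of $J$. Let $V_i(J)$ be the same sum with each term truncated at $2^{-i}$. We omit $J$ when $J=\,]0,1]$. With $\chi_r(y)=(r-|y|)^+/r^2$, we define

$$A=\iint d\ell_t^y\,\nu_t(dy),\qquad A_k=\int_0^1(\chi_{2^{-k}}*\nu_t)(B_t)\,dt,\qquad\alpha=1+\mathbb EV+\sup_{k\in\mathbb Z}\mathbb EA_k.$$

Here, $A$ is the sum of $\int(\ell_t^y-\ell_s^y)\,\nu_t(dy)$ over the intervals $]s,t]$ on which the schedule is constant. We have $A_k\le|\mathcal U|\sup_y\ell_1^y$, and $A_k\to A$ by the continuity of local time. Hence $\alpha<\infty$ and $\mathbb EA_k\to\mathbb EA$.

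We use two elementary inequalities:

$$\nu_t\big([y-\tfrac r2,y+\tfrac r2]\big)\le2r\,(\chi_r*\nu_t)(y),\tag{4}$$

$$\nu_s(I)\le\nu_t\big(I+[-r,r]\big)+4V_i(J)/r,\qquad\text{for }s,t\in J\text{ and }r=2^{-i},\tag{5}$$

where $I$ is a compact interval. For (5), integrate the trapezoidal function that equals 1 on $I$ and vanishes outside $I+[-r,r]$. Its second derivative has total variation $4/r$, so a jump of norm $x$ changes its integral by at most $\min\{4x/r,1\}$.

A *block* of generation $j\ge0$ is one of the intervals $J=\,]l4^{-j},(l+1)4^{-j}]\subset\,]0,1]$. Its *radius* is $R=2^{-j}$. We cut $J$ into $P_J$ *pieces*, starting a new piece whenever $B$ has moved by $R$ since the start of the current one. Within a generation, the $P_J$ are independent. They have a fixed law with an exponential moment. We also define

$$w(J)=\sup_{t\in J}\nu_t\big([B_t-4R,B_t+4R]\big),$$

which does not increase from a block to its four children.

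**Lemma 4** *In each generation, $R\,\mathbb E\sum_JP_J\,w(J)\le C\alpha$.*

**Proof.** Let $b_j=2^{-j}\,\mathbb E\sum_Jw(J)$, the sum being over generation $j$. Call $J$ *wild* if the oscillation of $B$ on $J$ exceeds $DR$. Fix a power of two $D\ge8$ so large that $\xi_J=28\cdot\mathbf 1_{\{J\text{ wild}\}}$ satisfies $\mathbb Ee^{\xi_J}\le2$.

If $J$ is not wild, then (4) and (5) give $w(J)\le8DR\,(\chi_{4DR}*\nu_t)(B_t)+4V(J)/R$ for every $t\in J$. Averaging over $t$, we see that these blocks contribute at most $C\alpha$ to $b_j$. By Lemma 3, the wild blocks contribute at most

$$\frac1{28}\Big(1+7\sum_{i\le j}2^{i-j}b_i\Big)\le1+\frac12\max_{i\le j}b_i.$$

Each $b_j$ is finite, so $\sup_jb_j\le C\alpha$. A second application of Lemma 3, with $\xi_J$ a small multiple of $P_J$, gives the result. □

The next estimate limits what foresight can gain at one spatial scale.

**Lemma 5** *If $M=2^q$, where $q,k$ are integers with $0\le2q\le k$, then*

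$$|\mathbb EA_k-\mathbb EA_{k+1}|\le CM^{-1/2}\alpha+CM^{3/2}\,\mathbb E\min\big\{V,\ (k+1)2^{-k}N\big\}.\tag{6}$$

**Proof.** For $z\in[0,1]$, define $A_k^z$ in the same way as $A$, but with each local time increment replaced by its linear interpolation on the grid $z+2^{-k}\mathbb Z$. Then $A_k=\int_0^1A_k^z\,dz$. It suffices to bound $\mathbb E|A_k^z-A_{k+1}^z|$ for fixed $z$.

*Step 1: a forest.* For $q\le i\le k$, put $r_i=2^{-i}$ and $R_i=Mr_i$. A vertex of level $i$ is a pair $(J,I)$, where $J$ is a block of radius $R_i$ and $I$ is a closed cell of the grid $z+r_i\mathbb Z$. Inclusion makes these pairs a forest with 8 children per non-leaf vertex. The weights

$$w(J,I)=\sup\{\nu_t(I):t\in J,\ B_t\in I\},\qquad\sup\emptyset=0,$$

do not increase from parent to child. Their sum over level $i$ is at most

$$\Sigma_i=\sum_{J',I}\Big[\sup_{t\in J'}\nu_t(I)+V_i(J')/r_i\Big],$$

where $J'$ runs over the pieces of all blocks of radius $R_i$, and $I$ over the cells of length $r_i$ that $B$ meets during $J'$.

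At most $2M+2$ cells are met during $J'$. For any $s\in J'$, their $r_i$-neighbourhoods lie in $[B_s-4R_i,B_s+4R_i]$ and cover each point at most four times. By (5) and Lemma 4,

$$\mathbb E\Sigma_i\le4\,\mathbb E\sum_JP_Jw(J)+CM\,\mathbb EV_i/r_i\le\frac C{R_i}\big(\alpha+M^2\,\mathbb EV_i\big).\tag{7}$$

*Step 2: a pathwise bound.* Write $r=r_k$ and $\delta=r\sqrt M$. For a cell $I=[x,x+r]$, put $\Lambda_I(y)=\operatorname{dist}(y,I^c)$. Then

$$A_k^z-A_{k+1}^z=\sum_I\int_0^1e_I(t)\,dD_t^I,\qquad e_I(t)=\frac2r\int\Lambda_I\,d\nu_t,\qquad D^I=\tfrac12(\ell^x+\ell^{x+r})-\ell^{x+r/2}.$$

Here, $0\le e_I(t)\le\nu_t(I)$, and the variation of $e_I$ on a piece $J'$ is at most $8V_k(J')/r$. Tanaka's formula gives $dD_t^I=d\Lambda_I(B_t)-\Lambda_I'(B_t)\,dB_t$.

For each leaf $(J,I)$, consider the martingale $\int\mathbf 1_J(t)\Lambda_I'(B_t)\,dB_t$. Its total quadratic variation is the time $O(J,I)$ that $B$ spends in $I$ during $J$. Let $Q(J,I)$ be the number of successive moves of size $\delta$ that it completes.

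On $J$, the process $D^I$ is within $2\delta$ of a step function that has $Q(J,I)$ jumps of size $\delta$, all at times when $B_t\in I$. The step function contributes at most $\delta\,w(J,I)Q(J,I)$ to the integral. We treat the remainder by summation by parts on each piece during which $B$ meets $I$. The other pieces contribute nothing. It follows that

$$|A_k^z-A_{k+1}^z|\le\delta\sum_{\text{leaves}}w(J,I)\,Q(J,I)+C\delta\Sigma_k.\tag{8}$$

*Step 3: the number of moves.* These martingales are mutually orthogonal. By Knight's theorem [KS88, Theorem 3.4.13], they are time changes of independent Brownian motions on an extension of the probability space. Let $\delta^2T_l$ be the time at which the Brownian motion attached to $(J,I)$ completes its $l$-th move of size $\delta$. Then

$$Q(J,I)\le2O(J,I)/\delta^2+\xi(J,I),\qquad\text{where }\xi(J,I)=\sup_{l\ge0}(l-2T_l).$$

The $\xi(J,I)$ are independent copies of the maximum of a fixed random walk whose increments are at most 1 and have mean $-1$. They therefore have an exponential moment.

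We apply Lemma 3 to a small multiple of $\xi$ in each tree of the forest. A root has weight zero unless $B$ meets its cell, which has length $1/M$. By the Cauchy-Schwarz inequality, the root terms have total expectation at most $C\sum_I\mathbb P(B\text{ meets }I)^{1/2}\le CM$. Hence

$$\mathbb E\sum_{\text{leaves}}w\,\xi\le CM+C\sum_{i=q}^k\mathbb E\Sigma_i.\tag{9}$$

If $t\in J$ and $B_t\in I$, then (5) gives $w(J,I)\le\nu_t([B_t-2r,B_t+2r])+4V_k(J)/r$. Integrating over such $t$ and using (4), we obtain

$$\sum_{\text{leaves}}w\,O\le8rA_{k-2}+4M^2rV_k.\tag{10}$$

Finally, $r/\delta=M^{-1/2}$ and $\delta/R_i=2^{i-k}M^{-1/2}$. Also, $\delta M\le M^{-1/2}$ because $2q\le k$. Since $\sum_{i=q}^k2^{i-k}V_i\le\min\{2V,(k+1)2^{-k}N\}$, inequality (6) follows from (7)–(10). □

**Lemma 6** *For every $\varepsilon\in\,]0,1[$, there is a constant $C_\varepsilon\ge1$ with the following property. Let $S\ge C_\varepsilon$ be an integer. Suppose that all members of $\mathcal U$ are within $8^{-S}$ of some $u^0\in\mathcal U$ in sup norm, and that a random variable $\Gamma$ satisfies $V\le\Gamma$ and $N\le16^S\Gamma$. Then*

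$$\mathbb EA\ge\mathbb EA^0-\varepsilon-C_\varepsilon S^4\,\mathbb E\Gamma,$$

*where the superscript 0 refers to the constant schedule $u^0$.*

**Proof.** Fix a small $\eta>0$. For $S\le k\le16S$, use (6) with the least power of two $M\ge(S/\eta)^2$, which is allowed when $S$ is large. For $k>16S$, use $M=2^{\lfloor k/4\rfloor}$ and the bound on $N$. Summing, we obtain, for large $S$,

$$D:=\sum_{k\ge S}|\mathbb EA_k-\mathbb EA_{k+1}|\le C\eta\alpha+C\eta^{-3}S^4\,\mathbb E\Gamma.$$

For $k\le S$, we have $|A_k-A_k^0|\le4^{k+1}8^{-S}\le4\cdot2^{-S}$, because $\chi_r*u''$ is a second difference quotient of $u$. The function $y\mapsto\mathbb E\ell_1^y$ is 1-Lipschitz and bounded by 1. Thus $\mathbb EA_k^0\le1$ and $|\mathbb EA_S^0-\mathbb EA^0|\le2^{-S}$.

It follows that $\alpha\le6+\mathbb E\Gamma+D$. For a suitable $\eta=\eta(\varepsilon)$, this gives $D\le\varepsilon/2+C_\varepsilon S^4\,\mathbb E\Gamma$. Since $|\mathbb EA-\mathbb EA^0|\le D+5\cdot2^{-S}$, the result follows. □

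We can now prove our first main result.

**Theorem 7** *There is a universal constant $C$ such that, under Assumptions 1 and 2,*

(i) $\lambda^*\le C(1+\log\Delta)^4\,\lambda^{\mathrm F}$,

(ii) $\lambda^*\le C(\log^2n)\,\lambda^{\mathrm F}$.

**Proof.** We take $X$ to be stationary.

(i) Let $(u_i)$ be a feasible family of mass $a=\lambda^*m(\mathbb R)$. We may assume that $a>0$. Put $\nu_i=u_i''$. These measures are absolutely continuous. Write $Y_t=B_{\langle Y\rangle_t}$, where $B$ is now a Brownian motion started at $Y_0$, with local time $\ell$. The stopping time $\tau=\langle Y\rangle_T$ satisfies

$$\mathbb E\int_0^\tau\psi(B_s)\,ds=\frac{2T}{m(\mathbb R)}\int\psi(y)\,dy,\qquad\text{for }\psi\ge0.\tag{11}$$

Let $\varepsilon$ be a small universal constant, to be fixed below. Let $S\ge C_\varepsilon$ be the least integer such that $2^S\ge\Delta$ and $\Theta:=4C_\varepsilon S^4\le\varepsilon8^S$. Put $H=8^S\bar K$.

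*Step 1: epochs.* Define $R(y)\ge H/a$ as the unique solution to

$$R\,\nu_1([y-2R,y+2R])=H.$$

Comparing nested intervals shows that $R$ is $\frac12$-Lipschitz. We claim that

$$\int R(y)^{-2}\,dy\le16a/H.\tag{12}$$

Let $a_+(y)$ and $a_-(y)$ be the $\nu_1$-masses of $[y,y+2R(y)]$ and $[y-2R(y),y]$. Then

$$a_+(y)^2=2\int_y^{y+2R(y)}\nu_1([y,x])\,\nu_1(dx),$$

and $(x-y)\nu_1([y,x])\le2H$ in this integral. For fixed $x$, the points $y\le x$ that satisfy the last inequality form an interval, over which the integral of $\nu_1([y,x])$ is at most $2H$. Hence $\int a_+^2\,dy\le4Ha$. The same holds for $a_-$, and (12) follows from $1/R=(a_++a_-)/H$.

We divide the time axis of $B$ into *epochs*. An epoch that starts at $y$ ends when $B$ has moved by $R(y)$ or when time $R(y)^2$ has passed, whichever comes first. During an epoch, $R(B)$ stays within a factor of 2 of its initial value. Thus the integral of $R(B)^{-2}$ over an epoch is at most 4, and its conditional mean is at least a positive universal constant. By (11) and (12), the number $n_T$ of epochs that start before $\tau$ satisfies

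$$\mathbb En_T\le C(1+\lambda^*T/H).\tag{13}$$

*Step 2: one epoch.* Condition on the past at the start of an epoch. Let $y$ be its starting point and $R=R(y)$. Let $\Psi$ be the pathwise infimum, over all schedules on the epoch, of $\iint d\ell\,d\nu_Z$ plus $\Theta$ times the switching costs. Let $\Psi^1$ be the value of this expression for the constant schedule 1. We claim that

$$\mathbb E\Psi\ge\mathbb E\Psi^1-5\varepsilon H.\tag{14}$$

Define $\hat u_i(x)=[u_i(y+Rx)-u_1(y)-Rxu_1'(y)]/(4H)$. The slopes of $\hat u_1$ on $[-2,2]$ are bounded by $\frac14$, and $\|\hat u_i-\hat u_j\|_\infty\le K_{ij}/(4H)\le8^{-S}$. By convexity, the slopes of every $\hat u_i$ on $[-1,1]$ are bounded by $\frac12$.

Replace $\hat u_i$ by $x\mapsto\inf_{x'}\{\hat u_i(x')+\frac12|x-x'|\}$. This leaves it unchanged on $[-1,1]$, preserves convexity, bounds all slopes by $\frac12$, and does not increase sup-norm distances. Let $\mathcal U$ be the resulting family.

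After Brownian scaling, the epoch ends at time 1 or at the exit from $]-1,1[$. Choose a nearly optimal schedule for $\Psi$. It can be chosen measurably, because rational switching times suffice. Continue it in mode 1 until time 1, at an additional switching cost of at most $\bar K$. Let $\Gamma$ be its total switching cost divided by $H$. Then $V\le\Gamma$ and $N\le8^S\Delta\Gamma\le16^S\Gamma$. Also, $4H(A-A^0)$ equals the schedule's value of $\iint d\ell\,d\nu_Z$ on the epoch minus $\Psi^1$. Lemma 6 gives $\mathbb E\Psi\ge\mathbb E\Psi^1-4\varepsilon H-\Theta\bar K$, which implies (14).

*Step 3: summation.* Any schedule on $[0,T]$ can be transferred to the time scale of $B$ and continued in mode 1 after $\tau$. By (3), $\nu_i\le\mu_i$ and $\Theta\ge2$, the sum over the first $n_T$ epochs satisfies

$$\sum(\Psi-\Psi^1)\le\Theta(\Phi_T+\bar K)-\int\ell_\tau^y\,\nu_1(dy).$$

In each epoch, $0\le\Psi\le\Psi^1$, and $\Psi^1$ has conditional mean at most $H$. Whether an epoch is counted is known at its start. We may therefore take expectations and use (11), (13) and (14), obtaining

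$$\Theta(\mathbb E\Phi_T+\bar K)\ge2\lambda^*T-C\varepsilon(H+\lambda^*T).$$

Fix $\varepsilon$ so that $C\varepsilon\le1$, divide by $T$ and let $T\to\infty$. This gives $\lambda^*\le\Theta\lambda^{\mathrm F}$, and $\Theta\le C(1+\log\Delta)^4$.

(ii) We use the following result [BCLL21, Theorem 1.3 and the consequence stated after it]. On every $n$-point metric space, there is a randomised algorithm that receives non-negative cost vectors one at a time and, after seeing each one, chooses a point and pays the distance moved plus the cost there. For every sequence, its expected cost is at most $\varrho=C\log^2n$ times the hindsight optimum, plus a constant that does not depend on the sequence.

Divide time into periods of length $\eta$. Give the algorithm the vectors $f^{(l)}$, where $f_i^{(l)}$ is the integral of $f_i(X)$ over period $l$, rounded down to a multiple of $\eta^2$. In period $l+1$, use its response to $f^{(l)}$. This defines a strategy. Put

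$$e(\eta)=\eta+\sum_i\sup_{s\le\eta}\mathbb E|f_i(X_s)-f_i(X_0)|.$$

Approximating $f_i$ in $L^1(m)$ by bounded continuous functions shows that $e(\eta)\to0$ as $\eta\to0$.

The delay and the rounding add at most $e(\eta)$ to the expected cost per unit time. Conversely, given any schedule, choose in each period the cheapest of the modes that it visits in that period. This does not increase the switching costs, and it adds at most $e(\eta)$ to the expected running cost per unit time. Theorem 1 now gives $\lambda^*\le\varrho(\lambda^{\mathrm F}+e(\eta))+e(\eta)$, and we let $\eta\to0$. □

## 5 The sharpness of the inequalities

We construct projects in which every mode has the same average cost and no adapted switching helps, while foresight removes nearly all of the cost.

Fix a multiple $d\ge32$ of 8. In this section, the positive constants $c$ and $C$ depend only on $d$. Put

$$r_k=d^{-k},\qquad g=d^2/2,\qquad\delta_k=2^kr_k^2=g^{-k}.$$

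A *$k$-cell* is an open interval between neighbouring points of $r_k\mathbb Z$. We ignore the values of functions at grid points.

Let $\varphi$ be the 1-periodic function with the values $1,-1,-1,1,-1,1,1,-1$ on the successive eighths of $[0,1]$, and let $\varphi_k(y)=\varphi(y/r_k)$. The sets $\{0,3,5,6\}$ and $\{1,2,4,7\}$ have equal sums and equal sums of squares (Prouhet's partition). Hence

$$\varphi_k\text{ is orthogonal, on each }k\text{-cell, to all polynomials of degree at most 2.}\tag{15}$$

Given a number of levels $S$, a *pattern* is a sequence $\theta=(\theta_k)_{0\le k<S}$ of functions $\theta_k:[0,1]\to[-1,1]$, where $\theta_k$ is constant on each $k$-cell. We define

$$\rho_k^\theta=\mathbf 1_{[0,1]}\prod_{i<k}(1+\theta_i\varphi_i),\qquad U^\theta(y)=\int_{-\infty}^y(y-x)\,\rho_S^\theta(x)\,dx.$$

The function $\rho_k^\theta$ is constant on $k$-cells and takes values in $[0,2^k]$. By (15), for $j\le k$,

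$$\rho_k^\theta\text{ and }\rho_j^\theta\text{ have the same mass and first moment on each }j\text{-cell.}\tag{16}$$

In particular, $U^\theta$ is convex and its second derivative is a probability density.

**Lemma 8** *For any two patterns, $|U^\theta(y)-U^{\theta'}(y)|\le\sum_k\delta_k|\theta_k(y)-\theta_k'(y)|$.*

**Proof.** It suffices to consider patterns that differ at a single level $k$. By (16), the difference of their densities has zero mass and zero first moment on every $k$-cell. Thus only the cell containing $y$ contributes. On it, the difference has $L^1$ norm at most $2^kr_k|\theta_k(y)-\theta'_k(y)|$, and $|y-x|\le r_k$. □

The bound is pointwise. Changes made at different levels in disjoint places can therefore share one switching cost.

Let $B$ be a Brownian motion started at 0 or at 1 and stopped when it has moved by 1. A *$k$-step* is a time interval $]s,t]$ between successive visits to distinct points of $r_k\mathbb Z$. Let $\mathcal G_k$ be generated by the sequence of these points, without their times. The $\sigma$-fields $\mathcal G_k$ increase with $k$.

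Given $\mathcal G_k$, the paths during the $k$-steps are independent Brownian paths conditioned on their exit points. By the usual $h$-transform, a step from $x$ to $x\pm r_k$ has conditional expected local time

$$r_k(1-|s|)(1\pm s)\qquad\text{at }x+sr_k,\quad|s|\le1.\tag{17}$$

This is quadratic on each $k$-cell, so it is orthogonal there to $\varphi_k$.

For a $j$-step $J$, let $r_j\eta(J)$ be the minimum of the local time accumulated during $J$ over the initial three quarters of the cell that $J$ crosses. Given $\mathcal G_j$, the $\eta(J)$ are independent and have a fixed square-integrable law. They are strictly positive by the Ray-Knight theorem. Let $\bar\eta$ be their mean.

**The construction.** We give two versions together. Put $\gamma=\sqrt g$ in version I and $\gamma=\sqrt d$ in version II.

Fix an integer $Q\ge1$. The levels after $0,\dots,Q$ are grouped into stages, labelled $q=Q,Q-1,\dots,1$ in this order. Stage $q$ consists of $\lceil C_0\gamma^q\rceil$ consecutive levels, where $C_0$ is chosen below. Let $S$ be the total number of levels. For $k>Q$, let $q_k$ be the stage of level $k$. The numbers $j_k=k-q_k\ge1$ are strictly increasing.

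We define random patterns $\theta(t)$ with values $\pm1$, level by level, starting with $\theta_k\equiv1$ for $k\le Q$. For $k>Q$, the function $\theta_k(t,\cdot)$ will be constant in $t$ on every $j_k$-step, and its value on each such step will be $\mathcal G_{k+1}$-measurable.

We write $\rho_k(t,\cdot)=\rho_k^{\theta(t)}$. This function takes the values 0 and $2^k$. It is $\mathcal G_k$-measurable on each $k$-step and, for $k>Q$, it is constant in $t$ on every $(j_k-1)$-step. We call a $k$-step *live* if $\rho_k>0$ on one of the two $k$-cells adjacent to its starting point. For a union $J$ of $k$-steps selected by $\mathcal G_k$, let $n_k(J)$ be the number of its live steps, and let

$$A_k(J)=\mathbb E\Big[\int_J\rho_k(t,B_t)\,dt\ \Big|\ \mathcal G_k\Big].$$

We omit $J$ when it is the whole time interval, and put $a_k=\mathbb EA_k$. By (17),

$$\tfrac13\delta_kn_k(J)\le A_k(J)\le\delta_kn_k(J).\tag{18}$$

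To define level $k>Q$, write $j=j_k$. In each live $(j-1)$-step, choose an adjacent $(j-1)$-cell on which $\rho_{j-1}>0$, taking the right one if both qualify. Suppose that the first $d/4$ of its $j$-steps all move in the direction of this cell. They then cross two eighths of the cell, and $\rho_j=2^j$ on exactly one of these. We call the first four $j$-steps $J_1,\dots,J_4$ across that eighth a *window*. Its *target* is the $j$-cell crossed by $J_2$. Note that

$$B\text{ does not visit the target during }J_1\text{ or }J_4.\tag{19}$$

The window is *usable* if $\mathbb E[\eta(J_i)\mid\mathcal G_k]\ge\bar\eta/2$ for $i=1,2,4$. For each $k$-cell $E$ in the target of a usable window on which $\rho_k>0$, put

$$\Xi_E=2^k\,\mathbb E\Big[\int_{J_2\cup J_3}(\mathbf 1_E\varphi_k)(B_t)\,dt\ \Big|\ \mathcal G_{k+1}\Big],\qquad\Xi=\sum_E\Xi_E.$$

We set $\theta_k=1$, except during $J_2\cup J_3$ in usable windows, where we proceed as follows.

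* In version I, $\theta_k=-1$ on the whole target if $\Xi>0$. The window's *gain* is $G=2\Xi^+$.
* In version II, $\theta_k=-1$ on those cells $E$ for which $\Xi_E>0$. The gain is $G=2\sum_E\Xi_E^+$.

For a $j$-step $J$, we also define

$$F_k(J)=\mathbb E\Big[\int_J\rho_k(t,B_t)\big(1+\varphi_k(B_t)\big)\,dt\ \Big|\ \mathcal G_{k+1}\Big]-A_k(J).$$

By (15) and (17), this has zero mean given $\mathcal G_k$. For the same reason, $a_0=\dots=a_{Q+1}=\frac12$. If $J$ is a union of $j$-steps that does not split any of the sets $J_2\cup J_3$ of level $k$, then

$$A_k(J)-A_{k+1}(J)=\sum G-\sum F_k,\tag{20}$$

where the sums run over those sets $J_2\cup J_3$ and those $j$-steps that lie in $J$. In particular, $a_k-a_{k+1}$ is the expected total gain at level $k$, and $(a_k)$ is non-increasing.

**Lemma 9** *Let $k>Q$, $j=j_k$ and $q=q_k$. With constants that do not depend on $C_0$:*

(i) *in each usable window, $A_k(J_1)$ and $A_k(J_4)$ are at least $\bar\eta\delta_j/6$;*

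(ii) $a_k-a_{k+1}\ge c\gamma^{-q}a_{j-1}$;

(iii) $\mathbb E\sum_J|F_k(J)|\le C(a_k-a_{k+1})$, *the sum being over all $j$-steps.*

**Proof.** (i) By (16), on each cell crossed by a window, $\rho_k$ has mass $2^jr_j$ and its barycentre is the cell's midpoint. By Markov's inequality, at least a third of this mass lies in the initial three quarters of the cell. Thus $\int_{J_i}\rho_k(t,B_t)\,dt\ge\eta(J_i)\delta_j/3$. Conditioning on $\mathcal G_k$ gives (i).

(ii) Given $\mathcal G_{j-1}$, a live $(j-1)$-step contains a window with probability at least $\frac34\,2^{-d/4}$. The windows are determined by $\mathcal G_j$. Given $\mathcal G_j$, the variables $\mathbb E[\eta(J_i)\mid\mathcal G_k]$ are independent, with mean $\bar\eta$ and bounded second moments. By the Paley-Zygmund inequality, a window is usable with conditional probability at least $c$. In view of (18), the expected number of usable windows is at least $c\,a_{j-1}/\delta_j$. It remains to show that each of them satisfies

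$$\mathbb E[G\mid\mathcal G_k]\ge c\gamma^{-q}\delta_j.\tag{21}$$

As in (i), the initial three quarters of the target contain at least $\frac13(d/2)^q$ cells $E$ on which $\rho_k>0$. Given $\mathcal G_k$, the expected time spent in each of them during $J_2$ is at least $\bar\eta r_jr_k/2$. One $k$-step contributes at most $r_k^2$ to this time. Hence at least $cd^q$ of the $k$-steps in $J_2$ start at an endpoint of each such cell, and there are at least $cg^q$ such steps altogether.

Given $\mathcal G_k$, each of $\Xi_E/\delta_k$ and $\Xi/\delta_k$ is a sum of independent terms, one for each $k$-step that starts at an endpoint of a cell involved. The terms are centred, by (15) and (17). By scaling, their laws belong to a fixed finite list, and they have finite fourth moments.

None of these laws is degenerate. Indeed, choose a grid point $x$ such that $[x-r_{k+1},x+2r_{k+1}]$ lies in the nearest eighth of a cell involved. In a walk that visits $x$, insert the detour $x\to x+r_{k+1}\to x$. Both walks have positive probability, and the detour changes the term by $\pm2d^{-2}$.

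A sum of $l$ such terms has second moment at least $cl$ and fourth moment at most $Cl^2$. By Hölder's inequality, its positive part has mean at least $c\sqrt l$. The left side of (21) is therefore at least

$$c\delta_kg^{q/2}=c\delta_jg^{-q/2}\ \text{ in version I},\qquad c\delta_k(d/2)^qd^{q/2}=c\delta_jd^{-q/2}\ \text{ in version II}.$$

(iii) Given $\mathcal G_k$, the variable $F_k(J)$ is a sum of $n_k(J)$ independent centred terms with variances at most $C\delta_k^2$. Also, $n_k(J)=0$ unless $J$ is a live $j$-step. The Cauchy-Schwarz inequality and (18) give

$$\mathbb E\sum_J|F_k(J)|\le C\delta_k(\mathbb En_k\,\mathbb En_j)^{1/2}\le Cg^{-q/2}a_{j-1}.$$

Since $\gamma\le\sqrt g$, the claim follows from (ii). □

By Lemma 9(ii), $a_{k+1}\le(1-c\gamma^{-q_k})a_k$. We fix $C_0$ so that every stage divides $a_k$ by at least $g^2$. At the start of stage $q$, we then have $a_k\le g^{-2(Q-q)}$. Consequently,

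$$S\le C\gamma^Q,\qquad a_S\le g^{-2Q},\qquad\sum_{Q<k<S}g^{-q_k}(a_k-a_{k+1})\le2g^{-Q}.\tag{22}$$

The patterns $\theta(t)$ have a small running cost, but following them directly would mean paying for the switches of each level separately. We now make these changes gradually, under a common clock.

**Lemma 10** *There are a finite set $\mathcal P$ of patterns and a random schedule $\tilde\theta(t)$ in $\mathcal P$ that starts and ends at the pattern identically equal to 1, such that:*

(i) $\rho_S^{\tilde\theta(t)}(B_t)=\rho_S(t,B_t)$ *for almost all $t$;*

(ii) *each switch changes $U^{\tilde\theta}$ by at most $2\delta_S$ in sup norm, and the expected number of switches is at most $Cg^{-Q}/\delta_S$;*

(iii) *in version I, $|\mathcal P|\le e^{CS}$.*

**Proof.** Define a measure on the time axis by spreading the following masses uniformly:

* $g^{-q_k}|F_k(J)|$ over each $j_k$-step $J$, for every level $k>Q$;
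* $g^{-q_k}G$ over $J_2\cup J_3$, for every usable window of every level $k>Q$;
* $A_S(J)$ over each $S$-step $J$.

Let $\kappa_t$ be $12/\bar\eta$ times the mass of $[0,t]$. This clock is continuous. By Lemma 9(iii) and (22), its final value has expectation at most $Cg^{-Q}$.

Let $J$ be the step $J_1$ or $J_4$ of a usable window of level $k$. A window of level $i>k$ lies within one $(j_i-1)$-step, and $j_i-1\ge j_k$. It is therefore either contained in $J$ or disjoint from $J$. We can thus sum (20) over the levels $i\ge k$. Since $q_i\le q_k$, the increment of $\kappa$ over $J$ is at least

$$\frac{12}{\bar\eta}\,g^{-q_k}A_k(J)\ge2\delta_k,$$

by Lemma 9(i). Hence, during $J$, the clock traverses an interval $[l\delta_k,(l+1)\delta_k]$ with $l$ an integer. Choose the first such interval.

Put $\hat\kappa_t=\delta_S\lfloor\kappa_t/\delta_S\rfloor$, and note that $\delta_k/\delta_S$ is an integer. Consider the part of the target on which $\theta_k=-1$ during $J_2\cup J_3$. During $J_1$, let $\tilde\theta_k$ pass from 1 to $-1$ on this set, linearly in $\hat\kappa$, as $\hat\kappa$ traverses the chosen interval. During $J_4$, let it return to 1 in the same way. In all other cases, let $\tilde\theta_k=\theta_k$. We take the left-continuous version of this schedule. Claim (i) follows from (19).

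The pattern $\tilde\theta$ changes only when $\hat\kappa$ jumps, which gives the bound on the number of switches. At a jump, $\tilde\theta_k$ changes by at most $2\delta_S/\delta_k$. Suppose that two levels $k<i$ change together. The window of level $i$ then lies within the step $J_1$ or $J_4$ of level $k$, so its target is crossed during that step. By (19), the two targets are disjoint. Thus at most one level changes at any given point, and Lemma 8 gives (ii).

All values of $\tilde\theta$ are multiples of $\delta_S$, so the set $\mathcal P$ of possible patterns is finite. In version I, $\tilde\theta_k(t,\cdot)$ equals 1 outside a single $j_k$-cell, which is at most three cells away from the one containing $B_t$. On this cell, it has one of the four values $\pm1$ and $\pm(1-2\{\hat\kappa_t/\delta_k\})$, where the braces denote the fractional part. The whole pattern is therefore determined by $\lfloor B_t/r_S\rfloor$, by $\hat\kappa_t$ modulo 1, and by one of 28 choices for each level. Hence $|\mathcal P|\le3d^Sg^S28^S$. □

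We can now prove our second main result.

**Theorem 11** *Fix any diffusion that satisfies Assumption 1.*

(i) *For every $n\ge2$, there is a project satisfying Assumption 2, with at most $n$ modes, such that*

$$\lambda^*>0\qquad\text{and}\qquad\lambda^*\ge c\,(\log^2n)\,\lambda^{\mathrm F}.$$

*The constant $c>0$ is universal.*

(ii) *For every $\varepsilon\in\,]0,1[$ and $D\ge2$, there is a project satisfying Assumption 2, with $\Delta\le D$, such that*

$$\lambda^*>0\qquad\text{and}\qquad\lambda^*\ge c_\varepsilon(\log D)^{4-\varepsilon}\lambda^{\mathrm F}.$$

*The constant $c_\varepsilon>0$ depends only on $\varepsilon$.*

**Proof.** Take $\mathcal P$ as the set of modes. Define

$$f_\theta(x)=\tfrac12\sigma^2(x)p'(x)^2\rho_S^\theta(p(x)),\qquad K_{\theta\theta'}=\max\big\{\delta_S,\ \|U^\theta-U^{\theta'}\|_\infty\big\}\quad\text{for }\theta\ne\theta'.$$

Then $K$ is a metric and $\mu_\theta(dy)=\rho_S^\theta(y)\,dy$. The functions $U^\theta$ form a feasible family of mass 1, and no larger mass is possible. By Theorem 1, $\lambda^*=1/m(\mathbb R)$.

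Cut the path of $Y$ at its successive visits to distinct integers. On segments that start at 0 or 1, use the schedule of Lemma 10, transferred by the time change. On the other segments, keep the pattern 1, which costs nothing there. By (3), (22) and Lemma 10, a segment of the first kind has expected cost at most $\frac12a_S+Cg^{-Q}\le Cg^{-Q}$.

The segments that start at 0 are independent and identically distributed, and so are those that start at 1. Together, they occur at the long-term rate $4/m(\mathbb R)$. Indeed, the functional $\frac12\int_0^1L_T^y\,dy$ grows at rate $1/m(\mathbb R)$, increases only on these segments, and has mean increment $\frac14$ on each. The strong law of large numbers gives

$$\lambda^{\mathrm F}\le Cg^{-Q}\lambda^*.\tag{23}$$

For (i), use version I with $d=32$. By (22) and Lemma 10(iii), $\log|\mathcal P|\le C_1g^{Q/2}$ for a constant $C_1$. Take the largest $Q$ with $C_1g^{Q/2}\le\log n$. Then $g^Q\ge c\log^2n$, and (23) gives the claim.

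For (ii), use version II. Lemma 8 gives $\Delta\le4g^S$, so $\log\Delta\le C_2d^{Q/2}$ for a constant $C_2$. Moreover,

$$g^Q=\big(d^{Q/2}\big)^{4-2/\log_2d}.$$

Choose $d$ with $2/\log_2d\le\varepsilon$, and take the largest $Q$ with $C_2d^{Q/2}\le\log D$. The claim again follows from (23).

If $n$ or $D$ is too small for such a $Q\ge1$ to exist, take two modes with running costs equal to 1, and decrease the constants if necessary. □

**Remark 1** The proof of Theorem 7(ii) shows that $\lambda^*\le\varrho\lambda^{\mathrm F}$ for every competitive ratio $\varrho$ that a randomised algorithm achieves on the metric $K$. Theorem 11(i) therefore implies the $\Omega(\log^2n)$ lower bound of [BCR23] for metrical task systems.

**Remark 2** Theorems 7 and 11 determine the worst ratio up to constants as a function of $n$. As a function of $\Delta$, they determine it as $(\log\Delta)^{4+o(1)}$; we do not know whether the $\varepsilon$ in Theorem 11(ii) can be removed. The running costs in Theorem 11 oscillate on many scales, and we make no claim that the lower bounds persist under a monotonicity assumption such as the one in [BZ06].

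## 6 Appendix: Proofs of the results in Section 3

We use the ergodic theorem for $X$: if $f\ge0$ is $m$-integrable, then $T^{-1}\int_0^Tf(X_t)\,dt$ converges to $\int f\,dm/m(\mathbb R)$ almost surely and in expectation [RW00, Sections V.53–54], and hence in $L^1$.

**Proof of Theorem 1.** Let $(u_i)$ be a feasible family of mass $a$, and put $v_i=u_i-u_1$. These functions are bounded by $\bar K$ and their derivatives vanish at infinity. Integration by parts gives $\int(v_i')^2\,dy\le2a\bar K$. Applying the Itô-Tanaka formula between the switching times of a strategy, and using (3) and feasibility, we obtain

$$\mathcal C_T(Z)\ge\frac12\int L_T^y\,u_1''(dy)-\int_0^Tv_{Z_t}'(Y_t)\,dY_t-2\bar K.$$

The quadratic variation of the stochastic integral is at most $\sum_i\int v_i'(y)^2L_T^y\,dy$, which is almost surely $O(T)$ by the ergodic theorem. The integral is therefore $o(T)$. The first term, divided by $T$, tends to $a/m(\mathbb R)$. Hence

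$$\liminf_{T\to\infty}\mathcal C_T(Z)/T\ge a/m(\mathbb R)\quad\text{a.s.},\tag{24}$$

and Fatou's lemma gives the same bound in expectation.

For the converse, fix a grid $y_0<\dots<y_N$. The successive distinct grid points visited by $Y$ form an irreducible Markov chain with transition matrix $P$. The numbers

$$s_l=(y_{l+1}-y_l)^{-1}+(y_l-y_{l-1})^{-1},$$

with undefined terms omitted, form an invariant measure. We extend functions on the grid linearly between its points and by constants outside it. Such a function $w$ satisfies $w''=\sum_ls_l(Pw-w)(y_l)\,\delta_{y_l}$, where $\delta_y$ is the Dirac measure.

Let $\Lambda_l$ be the extension of the indicator of $y_l$. The expected local time at $y$ during a step from $y_l$ is $2\Lambda_l(y)/s_l$. Thus the step's expected cost in mode $i$ is $\hat f_i(y_l)=s_l^{-1}\int\Lambda_l\,d\mu_i$, and the long-term mean duration of a step is $m(\mathbb R)/\sum_ls_l$.

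Allowing switches only at the start of a step gives a finite communicating Markov decision problem. Its average-cost optimality equation has a solution with constant gain [P94, Chapters 8–9]. That is, there are a number $\kappa$ and functions $w_i$ on the grid such that

$$\kappa+w_i=\min_j\{K_{ij}+\hat f_j+Pw_j\}.\tag{25}$$

Consider a strategy that always chooses a minimiser. By (25), its cost over $l$ steps is $\kappa l$, plus a bounded term, plus a sum of centred terms drawn from finitely many integrable i.i.d. sequences. Its average cost per unit time therefore converges almost surely to $a/m(\mathbb R)$, where $a=\kappa\sum_ls_l$. The convergence also holds in $L^1$. Indeed, the running cost is dominated by that of $\sum_if_i$, and the number of steps per unit time is uniformly integrable by comparison with a renewal process.

The triangle inequality and (25) give $|w_i-w_j|\le K_{ij}$, and hence $Pw_i\le K_{ij}+Pw_j$. Using this in (25), and also taking $j=i$ there, we find that

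$$0\le\kappa+w_i-Pw_i\le\hat f_i.$$

Choose $U$ with $U''=\kappa\sum_ls_l\delta_{y_l}$, and put $u_i=U-w_i$. These functions are convex and satisfy

$$\|u_i-u_j\|_\infty\le K_{ij},\qquad u_i''(\mathbb R)=a,\qquad u_i''\le\sum_l\Big(\int\Lambda_l\,d\mu_i\Big)\delta_{y_l}.$$

Subtract a common affine function so that $u_1$ and its right derivative vanish at 0.

Now let the grid expand to $\mathbb R$ with mesh tending to 0. The dominating measures converge weakly to $\mu_i$, so the $u_i''$ are tight. The $u_i$ are uniformly Lipschitz. Along a subsequence, they converge to a feasible family whose mass $a^*$ is the limit of the numbers $a$. Thus there are strategies with average costs approaching $a^*/m(\mathbb R)$. By (24), no feasible family has a larger mass. □

**Proof of Lemma 2.** The pathwise infimum of the cost is superadditive over adjacent time intervals. Also, $\Phi_T$ is non-decreasing in $T$, and $0\le\Phi_T\le\int_0^Tf_1(X_t)\,dt$. When $X$ is stationary, Kingman's theorem shows that $\Phi_T/T$ converges almost surely.

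Removing an initial interval $[0,s]$ changes the infimum by at most $\bar K+\int_0^sf_1(X_t)\,dt$. The existence and the value of the limit are therefore invariant under time shifts. Since $X$ hits every point almost surely, each shift-invariant event has probability 0 or 1, independently of the starting point. The limit is thus the same constant for every $X_0$. The bound by $\int_0^Tf_1(X_t)\,dt$ gives convergence in $L^1$. □

## References

[BE10] E. Bayraktar and M. Egami (2010), On the one-dimensional optimal switching problem, *Mathematics of Operations Research*, vol. **35**, pp. 140–159.

[BLS92] A. Borodin, N. Linial and M. E. Saks (1992), An optimal on-line algorithm for metrical task system, *Journal of the ACM*, vol. **39**, pp. 745–763.

[BS85] M. J. Brennan and E. S. Schwartz (1985), Evaluating natural resource investments, *Journal of Business*, vol. **58**, pp. 135–157.

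[BZ06] A. L. Bronstein and M. Zervos (2006), Sequential entry and exit decisions with an ergodic performance criterion, *Stochastics*, vol. **78**. We follow the numbering of the preprint of November 27, 2005.

[BSS10] D. B. Brown, J. E. Smith and P. Sun (2010), Information relaxations and duality in stochastic dynamic programs, *Operations Research*, vol. **58**, pp. 785–801.

[BCR23] S. Bubeck, C. Coester and Y. Rabani (2023), The randomized $k$-server conjecture is false!, *Proceedings of the 55th ACM Symposium on Theory of Computing*, pp. 581–594.

[BCLL21] S. Bubeck, M. B. Cohen, J. R. Lee and Y. T. Lee (2021), Metrical task systems on trees via mirror descent and unfair gluing, *SIAM Journal on Computing*, vol. **50**, pp. 909–923. We follow the numbering of arXiv:1807.04404.

[CL08] R. Carmona and M. Ludkovski (2008), Pricing asset scheduling flexibility using optimal switching, *Applied Mathematical Finance*, vol. **15**, pp. 405–447.

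[C26] D. Christou (2026), The competitive ratio of stochastic $k$-server, arXiv:2612.11992.

[CT26] C. Coester and A. Tudose (2026), Markov metrical task systems, arXiv:2611.37867.

[CGGK93] J. T. Cox, A. Gandolfi, P. S. Griffin and H. Kesten (1993), Greedy lattice animals I: upper bounds, *The Annals of Applied Probability*, vol. **3**, pp. 1151–1169.

[DK03] S. Dayanik and I. Karatzas (2003), On the optimal stopping problem for one-dimensional diffusions, *Stochastic Processes and their Applications*, vol. **107**, pp. 173–212.

[D89] A. Dixit (1989), Entry and exit decisions under uncertainty, *Journal of Political Economy*, vol. **97**, pp. 620–638.

[DHP09] B. Djehiche, S. Hamadène and A. Popier (2009), A finite horizon optimal multiple switching problem, *SIAM Journal on Control and Optimization*, vol. **48**, pp. 2751–2770.

[KS88] I. Karatzas and S. E. Shreve (1988), *Brownian Motion and Stochastic Calculus*, Springer-Verlag.

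[K62] F. B. Knight (1962), On the random walk and Brownian motion, *Transactions of the American Mathematical Society*, vol. **103**, pp. 218–228.

[KS77] U. Krengel and L. Sucheston (1977), Semiamarts and finite values, *Bulletin of the American Mathematical Society*, vol. **83**, pp. 745–747.

[MPR90] J. L. Menaldi, B. Perthame and M. Robin (1990), Ergodic problem for optimal stochastic switching, *Journal of Mathematical Analysis and Applications*, vol. **147**, pp. 512–530.

[P94] M. L. Puterman (1994), *Markov Decision Processes*, Wiley.

[RW00] L. C. G. Rogers and D. Williams (2000), *Diffusions, Markov Processes and Martingales*, volume 2, Cambridge University Press.
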